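# On the sparsity and learning of triangular transport maps for totally positive densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triangular transport maps can be learned from small samples when they are sparse. Existing theory obtains sparsity from a sparse graph, a spatial geometry, or decaying importance of the variables. We show that a sign condition suffices. Let $\pi$ be a totally positive (MTP$_2$) density on $\mathbb R^d$ with bounded fourth moments and a lower bound on the diagonal of $\nabla^2\log\pi$. For most variable orderings, the Knothe–Rosenblatt map from the standard Gaussian to $\pi$ is approximated, to any fixed error per coordinate, by Hermite expansions with $d^{o(1)}$ terms per component. The coefficients of each component depend on a bounded number of bits from a shared pool of size $o(d)$. Consequently, $\pi$ can be estimated to any fixed Kullback–Leibler error per coordinate from $d^{o(1)}$ samples. Without total positivity, exponentially many are needed. This estimator is not computationally efficient. When the sum of the coordinates has variance $O(d)$, we also give an efficient one: in every ordering, it learns a map with boundedly many inputs per component from $O(\log d)$ samples.

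**Keywords:** Knothe–Rosenblatt rearrangement, total positivity, sparse approximation, Hermite polynomials, variable ordering, density estimation.

## 1 Introduction

A triangular transport map describes a density $\pi$ on $\mathbb R^d$ by transforming a Gaussian vector one coordinate at a time. Every positive density has such a description, the Knothe–Rosenblatt (KR) rearrangement. Its $k$-th component is a function of $k$ variables, so the description is statistically useful only if the components are much simpler than they appear.

Baptista, Marzouk and Zahm [1] developed a framework for learning these maps by adaptive sparse expansions. In their experiments the learned maps are parsimonious, and in a Markov example the Kullback–Leibler (KL) error grows only linearly with $d$ at a fixed sample size. They ask for an approximation theory and statistical guarantees on unbounded domains. They also ask what other low-dimensional structure can be exploited, and how to order the variables.

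The available answers assume structure that already resembles sparsity. Exact sparsity follows from a Markov graph with little fill-in [21]. Dimension-independent approximation rates hold for analytic densities on cubes whose variables have summable importance [24]. Statistical rates for smooth densities on bounded domains [11, 22] deteriorate with the dimension at fixed smoothness. For Gaussian fields, approximate sparsity follows from spatial screening [19], and random elimination orders give sparse approximate factorizations of graph Laplacians [15]. For non-Gaussian data, practical methods impose a sparsity pattern [13] or learn it together with the ordering [3].

We study targets that are *multivariate totally positive of order two* (MTP$_2$). For smooth densities this means $\partial_j\partial_k\log\pi\ge0$ for $j\ne k$. The condition holds for ferromagnetic Gibbs fields on any graph and at any temperature, and it survives marginalization. It restricts neither the number nor the order of the interactions, and it allows exponentially many modes. For *Gaussian* MTP$_2$ laws, Soloff, Guntuboyina and Jordan [20] proved that $O(\log d)$ samples give any fixed error per coordinate. Nonparametric work has treated existence and computation of likelihood estimators [18] and rates in dimension two [10]. We know of no earlier nonparametric guarantee with a sample size polynomial in $d$.

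We prove three results, under moment and one-sided regularity bounds that do not depend on $d$.

- In a random ordering, the KR map of *every* such target is approximately sparse, up to a shared low-rank part (Theorem 7).
- Any fixed KL error per coordinate is attainable from $\exp(O((\log\log d)^5))$ samples (Theorem 9). This is fewer than any power of $d$.
- If $\operatorname{Var}(\sum_kX_k)=O(d)$, then every ordering admits an accurate map with boundedly many inputs per component, and it can be learned in nearly quadratic time (Theorem 10).

The second result is information-theoretic, and all our constants depend very poorly on the accuracy.

The starting point is that monotone triangular maps form a lattice on which the KL divergence to an MTP$_2$ density is submodular. This is the idea behind the transport proof of the four functions theorem by Gozlan, Roberto, Samson and Tetali [7]. We combine it with three other known ideas. The first is the junta theorem of Friedgut [6], in Gaussian form [4, 14]; Graham and Grimmett [8] earlier applied influence inequalities through sequential sampling maps. The second is conditioning on a random set of coordinates [16]. The third is Razborov's bound on submodular complexity measures [17], used with Berkowitz's slice functions [2]. The main new ingredients are Propositions 5 and 6.

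Section 2 defines the class of targets. Section 3 analyzes the KR map, and Section 4 derives the estimators. Section 5 lists open problems. The appendix contains the remaining proofs.

## 2 Triangular transport for totally positive densities

Let $\eta$ be the standard normal density in any dimension, and let $\phi,\Phi$ be the univariate normal density and distribution function. We write $\gamma_t=\mathcal N(0,tI)$, and use $\mathcal D(\cdot\|\cdot)$, $I(\cdot\,;\cdot)$ and $W_p$ for KL divergence, mutual information and Wasserstein distance. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. *Increasing* means nondecreasing in every argument.

For $L\ge1$, let $\mathcal M_d(L)$ be the set of positive densities $\pi$ on $\mathbb R^d$ such that:

- **(A1)** $\pi(x)\pi(x')\le\pi(x\vee x')\pi(x\wedge x')$ for all $x,x'$.
- **(A2)** For each $k$, the function $x_k\mapsto\log\pi(x)+Lx_k^2/2$ is convex.
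- **(A3)** $\mathbb E_\pi X_k^4\le1$ for each $k$.

Condition (A1) is total positivity, and (A3) fixes the scale. Condition (A2) excludes arbitrarily narrow peaks. It holds for any law convolved with $\gamma_{1/L}$, and this convolution preserves total positivity. Discrete ferromagnets observed with Gaussian noise are therefore covered.

Given an ordering, the KR map $T$ is defined recursively: $T_k(z_{\le k})$ is the $\Phi(z_k)$-quantile of $\pi(x_k\mid x_{<k})$ at $x_{<k}=T_{<k}(z)$. Then $T_\sharp\eta=\pi$. Its inverse $S=T^{-1}$, which satisfies $S^\sharp\eta=\pi$, is the map estimated in [1].

We use two classical facts. Harris's inequality says that square-integrable increasing functions of independent variables have nonnegative covariance. The four functions theorem [12] says that nonnegative functions satisfying $f_1(x)f_2(x')\le f_3(x\vee x')f_4(x\wedge x')$ obey $\int f_1\int f_2\le\int f_3\int f_4$. It implies that (A1) passes to marginals and to the law of $(\mathbf 1\{X_k>u_k\})_k$ for any thresholds $u_k$.

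**Proposition 1.** *Let $\pi\in\mathcal M_d(L)$ and $c_L=(1+\log L)/2$.*

*(a) All marginals of $\pi$, and all their conditionals, are bounded positive densities satisfying (A1) and (A2).*

*(b) For each of these densities and each ordering, $T$ is increasing and $\partial_kT_k\ge L^{-1/2}$. The law of $X_k$ given $x_{<k}$ is stochastically increasing in $x_{<k}$. Square-integrable increasing functions of $X$ have nonnegative covariance.*

*(c) For every set $A$ of coordinates, $\mathcal D(\pi_A\|\eta)+I(X_A;X_{A^c})\le c_L|A|$.*

*Proof.* See Appendix A.1. ∎

The next inequality is the link between total positivity and triangular structure.

**Proposition 2.** *Let $\bar\pi$ be a positive density satisfying (A1), and put $\mathcal F(T)=\mathcal D(T_\sharp\eta\|\bar\pi)$. Let $T,T'$ be triangular maps whose components are, in their last variable, $C^1$ bijections of $\mathbb R$ with positive derivative. Then*
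$$\mathcal F(T\vee T')+\mathcal F(T\wedge T')\le\mathcal F(T)+\mathcal F(T').$$

*Proof.* The maps $T\vee T'$ and $T\wedge T'$ are triangular, and their components are increasing, locally bi-Lipschitz bijections in the last variable. For all four maps, a change of variables gives
$$\mathcal F(T)=\int\Big(\log\eta-\sum_k\log\partial_kT_k-\log\bar\pi\circ T\Big)\,\mathrm d\eta .$$
The integrand is a log-likelihood ratio, so its negative part is integrable. Almost everywhere, the diagonal derivatives of $T_k\vee T_k'$ and $T_k\wedge T_k'$ are those of $T_k$ and $T_k'$ in some order. By (A1), the inequality therefore holds for the integrands. ∎

## 3 Representing the transport map

In this section the ordering $\sigma$ is uniformly random and independent of $X^\circ\sim\pi$. We put $X_k=X^\circ_{\sigma(k)}$ and write $X=T(Z)$, so that $Z\sim\eta$ is independent of $\sigma$. Expectations include $\sigma$ unless stated otherwise. We fix a continuous increasing function $\tau:\mathbb R\to[0,1]$.

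We call the first $r$ variables $Y=X_{\le r}$ the *seed*. Given $Y=y$, the remaining components of $T$ form the KR map $T^y$ of $\pi(\cdot\mid y)$. We first show that $T^y$ is sparse for a typical seed, and then describe how it changes with $y$.

### 3.1 Sparse Hermite expansions

Let $\psi_\alpha$ denote the orthonormal Hermite polynomials. The following is a version of the Gaussian junta theorem [4].

**Proposition 3.** *Let $F:\mathbb R^m\to[0,1]$ be increasing, and put $a_j=\int z_jF\,\mathrm d\eta\ge0$ and $A=\sum_ja_j$. For an integer $D\ge1$, let $\kappa_D=(e^4D)^{-2D}$ and let $J\supseteq\{j:a_j\ge\kappa_D\}$. The projection $P$ of $F$ onto polynomials of degree at most $D$ in $z_J$ satisfies*
$$\|F-P\|_{L^2_\eta}^2\le 3A/\sqrt D .$$

*Proof.* See Appendix A.2. ∎

In a random ordering, the quantities $A$ for the components of $T$ are small on average.

**Proposition 4.** *For $1\le r<d$,*
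$$\sum_{k=1}^d\sum_{j>r}\mathbb E[Z_j\,\tau(X_k)]\le\frac d2\lceil\log_2(d/r)\rceil .$$

*Proof.* Put $\Sigma=\sum_k\tau(X_k)$ and $\Sigma_s=(d/s)\sum_{k\le s}\tau(X_k)$. Sampling without replacement gives $\mathbb E(\Sigma-\Sigma_s)^2\le d^2/(4s)$. The variable $V=\sum_{s<j\le\min(2s,d)}Z_j$ is centered, independent of $\Sigma_s$, and has variance at most $s$. Hence $\mathbb E[V\Sigma]=\mathbb E[V(\Sigma-\Sigma_s)]\le d/2$. Sum over $s=r,2r,4r,\dots$. ∎

We will take $r$ of order $d/(\log d)^6$, which makes the average of $A$ of order $\log\log d$. The seed is then still high-dimensional, and a priori each seed could require different expansions.

### 3.2 Dependence on the seed

For $k>r$ and $u\in[0,1]$, let $G_k^y(u)=\mathbb P(\tau(X_k)>u\mid\sigma,Y=y)$. The distance $\|G_k^y-G_k^{y'}\|_1$ in $L^1[0,1]$ is the $W_1$ distance between two scalar laws. Therefore
$$e_k(y,y')=\int\big|\tau(T_k^y)-\tau(T_k^{y'})\big|\,\mathrm d\eta-\|G_k^y-G_k^{y'}\|_1\ \ge0 .$$
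We show that this excess is small. Thus the entire function $\tau(T_k^y)$ is nearly determined by the one-dimensional marginal $G_k^y$.

**Proposition 5.** *Let $K\ge2$ and $r_0\ge1$ be integers with $r_0K^K<d$. There is an integer $r\in[r_0,r_0K^K]$ such that, for seeds $Y,Y'$ that are independent given $\sigma$,*
$$\frac1{d-r}\sum_{k>r}\mathbb E\,e_k(Y,Y')\le\frac{2+3\sqrt{c_L}}{\sqrt K}.$$

*Proof.* See Appendix A.3. ∎

### 3.3 Low information implies low rank

It remains to compress the marginals $G_k^Y$. The seed carries only $O(r)$ nats about the other variables. For a general law, that information could be spread over all coordinates by an arbitrary error-correcting code. Total positivity excludes this.

**Proposition 6.** *Let $B\in\{0,1\}^m$ have a positive mass function satisfying (A1), and let $Y$ be any jointly distributed random vector. Let $\delta\in(0,1)$ and $m\ge4/\delta$. One can choose at random, independently of $(B,Y)$, Boolean functions $\beta_1,\dots,\beta_p$ and, for each $k$, a list of $\lceil\delta^{-2}\rceil$ of them with average $\hat\theta_k$, such that*
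$$\mathbb E\big|\hat\theta_k(Y)-\mathbb E[B_k\mid Y]\big|\le\delta\quad\text{for all }k,$$
$$\mathbb Ep\le C_0\,\delta^{-4}(\log m)^2\Big(1+\sqrt{m\,I(B;Y)}\Big).$$
*Here $C_0$ is an absolute constant.*

*Proof.* See Appendix A.4. ∎

### 3.4 The approximation theorem

We now combine these results. As in [1], a set of multi-indices is *downward closed* if it contains every $\alpha'\le\alpha$ whenever it contains $\alpha$.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ and $L\ge1$ there is a constant $C$ with the following property. Let $d\ge C$ and $\pi\in\mathcal M_d(L)$. For at least a fraction $1-\varepsilon$ of the orderings, there are integers $r,p\le Cd/\log d$, a function $\beta:\mathbb R^r\to\{0,1\}^p$, and a triangular map $\hat T$ such that*
$$\int\|T-\hat T\|^2\,\mathrm d\eta\le\varepsilon d .$$
*Here $\hat T_k=0$ for $k\le r$, and for $k>r$,*
$$\hat T_k(z)=\sum_{\alpha\in\Lambda_k}c_{k,\alpha}\big(\beta(z_{\le r})\big)\,\psi_\alpha(z_{r+1},\dots,z_k).\tag{1}$$
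*Each $\Lambda_k$ is downward closed, with $\#\Lambda_k\le\exp(C(\log\log d)^5)$. The coefficients are bounded by $C$, and the vector $(c_{k,\alpha})_\alpha$ depends on at most $C$ of the bits of $\beta$.*

*Proof.* Let $\tau(x)=\min\{1,(x+R)_+/(2R)\}$. Let $1/\delta\ge2$ be an integer. We choose $R$ and $\delta$ at the end, as functions of $\varepsilon$.

By compactness, the laws on $[0,1]$ can be partitioned into $N_\delta<\infty$ cells of $W_1$-diameter at most $\delta$. Put $Q=N_\delta/\delta$, and choose $K$ with $Q(2+3\sqrt{c_L})/\sqrt K\le\delta$. Take $r$ from Proposition 5 with $r_0=\lceil d/(\log d)^6\rceil$. For large $d$ we have $m=d-r\ge d/2$.

*Step 1: shared bits.* For each ordering, split $[0,1]$ into intervals of length $\delta$. For each midpoint $u$, apply Proposition 6 to $B=(\mathbf 1\{\tau(X_k)>u\})_{k>r}$ and the seed $Y$. Proposition 1(c) gives $I(B;Y)\le c_Lr$. The expected total number of bits is therefore
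$$O\big((\log d)^2\sqrt{rd}\big)=O(d/\log d).$$
These bits are functions of $Y$, hence of $Z_{\le r}$.

Let $\hat G_k$ be the step function formed from the resulting estimates. It depends on at most $\delta^{-3}$ bits. Since $G_k^Y$ is monotone, $\mathbb E\|\hat G_k-G_k^Y\|_1\le2\delta$.

*Step 2: reference seeds.* Given $\sigma$, draw independent seeds $Y^1,\dots,Y^Q$. If the cells have probabilities $p_c$ under the law of $G_k^Y$, then the cell of $G_k^Y$ contains none of the $G_k^{Y^i}$ with probability
$$\sum_cp_c(1-p_c)^Q\le N_\delta/Q=\delta.$$
Hence $\mathbb E\min_i\|G_k^Y-G_k^{Y^i}\|_1\le2\delta$.

Let $i(k)$ minimize $\|\hat G_k-G_k^{Y^i}\|_1$. The triangle inequality gives $\mathbb E\|G_k^Y-G_k^{Y^{i(k)}}\|_1\le6\delta$. Put $F_{k,i}=\tau\circ T_k^{Y^i}$. The index $i(k)$ is chosen independently of $Z_{>r}$, and $e_k\ge0$. Therefore
$$\frac1m\sum_{k>r}\mathbb E\big|\tau(X_k)-F_{k,i(k)}(Z_{>r})\big|\le6\delta+\frac1m\sum_{k>r}\sum_{i=1}^Q\mathbb E\,e_k(Y,Y^i)\le7\delta.\tag{2}$$

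*Step 3: polynomials.* Each $F_{k,i}$ is increasing. Let $A_{k,i}$ be its quantity $A$ from Proposition 3. By Proposition 4,
$$\frac1m\sum_{k>r}\mathbb EA_{k,i}=O(\log\log d).$$
If $A_{k,i}\le\sqrt D$, let $P_{k,i}$ be the polynomial of Proposition 3 with $J=\{j:a_j\ge\kappa_D\}$. Then $|J|\le\sqrt D/\kappa_D$, and $J$ contains no index above $k$. Otherwise let $P_{k,i}=0$.

In both cases the squared error is at most $3A_{k,i}/\sqrt D$. A choice $D=O((\log\log d)^2)$ thus gives
$$\frac1m\sum_{k>r}\sum_{i=1}^Q\mathbb E\|F_{k,i}-P_{k,i}\|_{L^2_\eta}^2\le\delta.\tag{3}$$
Each $P_{k,i}$ has norm at most one and uses a downward closed index set of size at most
$$(1+\sqrt D/\kappa_D)^D\le\exp\big(O((\log\log d)^5)\big).$$

*Step 4: conclusion.* Set $\hat T_k=2RP_{k,i(k)}-R$ for $k>r$. This has the form (1), with $\Lambda_k$ the union of $\{0\}$ and the $Q$ index sets. By (A3), $\mathbb E(|X_k|-R)_+^2\le R^{-2}$. Together with (2) and (3), this gives
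$$\mathbb E\|T(Z)-\hat T(Z)\|^2\le r+d\,(2R^{-2}+128R^2\delta).$$
Choose $R$, then $\delta$, then the lower bound on $d$, so that the right side is at most $\varepsilon^2d/3$.

By Markov's inequality, for a fraction at least $1-\varepsilon$ of the orderings the conditional expected error is at most $\varepsilon d/3$. For each such ordering, some realization of the auxiliary choices has both error and number of bits at most three times their means. ∎

**Remark 1.** Theorem 7 concerns the map from the reference to the target. The approximation $\hat T$ is triangular but need not be monotone.

## 4 Learning totally positive densities

### 4.1 Sample complexity

The next inequality converts an error in the map into an error in the density.

**Proposition 8.** *Let $\nu$ be a bounded positive density on $\mathbb R^m$ with finite second moment that satisfies (A2). For every probability measure $q$ and every $t>0$,*
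$$\mathcal D(\nu\,\|\,q*\gamma_{2t})\le\frac{W_2^2(\nu,q)}{2t}+\frac{tLm}2 .$$

*Proof.* See Appendix A.5. ∎

**Theorem 9.** *For every $\varepsilon\in(0,1)$ and $L\ge1$ there is a constant $C$ with the following property. For $d\ge C$ and*
$$n\ge\exp\big(C(\log\log d)^5\big),$$
*there is an estimator $\hat\pi$, based on $n$ independent samples from $\pi$, such that*
$$\sup_{\pi\in\mathcal M_d(L)}\mathbb E\,\mathcal D(\pi\|\hat\pi)\le\varepsilon d .$$

*Proof.* Apply Theorem 7 with an accuracy $\varepsilon_1$, and let $N$ be its bound on $\#\Lambda_k$. Round all coefficients to multiples of $\sqrt{\varepsilon_1/N}$. By orthonormality, the total squared error is then at most $4\varepsilon_1d$.

For $b\in\{0,1\}^p$, let $q_b$ be the law of $\hat T_{>r}(Z)$ with $\beta$ replaced by $b$. With $t=2\sqrt{\varepsilon_1/L}$, define
$$q(x)=\eta(x_{\le r})\;2^{-p}\sum_b(q_b*\gamma_{2t})(x_{>r}).$$
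Given $Y$, the maps $T$ and $\hat T$ couple $\pi(\cdot\mid Y)$ with $q_\beta$. Keep only the term $b=\beta$ in the sum. The chain rule and Propositions 1 and 8 give
$$\mathcal D(\pi\|q)\le c_Lr+p\log2+2\sqrt{L\varepsilon_1}\,d.$$
This is at most $\varepsilon d/2$ for small $\varepsilon_1$ and large $d$.

Let $\mathcal Q$ be the finite set of all densities with a description of this form. A description consists of the ordering, $r$, $p$, and, for each $k$, the set $\Lambda_k$, boundedly many bit indices, and $O(N)$ rounded coefficients. A downward closed set is built by repeatedly adding a coordinate vector to an earlier element, so there are at most $N(Nd)^N$ choices of $\Lambda_k$. Thus $\log\#\mathcal Q=O(dN\log(Nd))$.

We finish with the mixture estimator of Yang and Barron [23]. Let $\hat q_i$ be the Bayes predictive density after $i$ samples, under the uniform prior on $\mathcal Q$, and set $\hat\pi=(n+1)^{-1}\sum_{i=0}^n\hat q_i$. By convexity and the chain rule,
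$$\mathbb E\,\mathcal D(\pi\|\hat\pi)\le\frac1{n+1}\mathcal D\Big(\pi^{\otimes(n+1)}\,\Big\|\,\frac1{\#\mathcal Q}\sum_{q\in\mathcal Q}q^{\otimes(n+1)}\Big)\le\min_{q\in\mathcal Q}\mathcal D(\pi\|q)+\frac{\log\#\mathcal Q}{n+1}.$$
The last term is at most $\varepsilon d/2$ once $C$ is large. ∎

**Remark 2 (Total positivity is needed).** Under (A2) and (A3) alone, exponentially many samples are necessary. Draw $M$ independent uniform points of $\{\pm1\}^d$. Let $\pi$ be the law of $(\xi+Z)/2$, where $\xi$ is uniform among them. Then (A2) holds with $L=4$, and (A3) holds.

Write $h$ for differential entropy, and let $c>0$ be the mutual information between a random sign and its sum with a standard normal. If $n\le M/2$, a fresh sample uses an unseen point with probability at least $1/2$. Every estimator therefore has expected logarithmic loss at least $h(Z/2)+cd/2$, whereas $h(\pi)\le h(Z/2)+\log M$. For $M=\lfloor e^{cd/4}\rfloor$, the risk is at least $cd/4$.

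### 4.2 An efficient algorithm

Suppose now that
$$\operatorname{Var}_\pi\Big(\sum_kX_k\Big)\le\chi d.\tag{4}$$
This holds, for instance, if the covariance matrix has operator norm at most $\chi$. Under (4), pairwise covariances identify adequate inputs for each component of $S$, however nonlinear the interactions are.

> **Algorithm 1.** Estimate a sparse triangular map.
>
> *Input:* an ordering, two independent samples, and parameters $\kappa,s,t$.
>
> 1. From the first sample, estimate all covariances by median of means.
> 2. Let $\mathrm{Pa}(k)$ contain those $j<k$ whose estimated covariance with $X_k$ is at least $\kappa/2$. If it has more than $s$ elements, replace it by $\emptyset$.
> 3. From the second sample, form the kernel density estimate of $(X_{\mathrm{Pa}(k)},X_k)$ with kernel $\gamma_{2t}$. Let $\hat F_k$ be its conditional distribution function in $x_k$.
>
> *Output:* $\hat S_k=\Phi^{-1}\circ\hat F_k$ for $k=1,\dots,d$.

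**Theorem 10.** *For $\varepsilon\in(0,1)$ and $L,\chi\ge1$ there are positive constants $\kappa,s,t,C$ such that the following holds for every $d\ge2$, every $\pi\in\mathcal M_d(L)$ satisfying (4), and every ordering.*

*(a) If $\{j<k:\operatorname{Cov}(X_j,X_k)\ge\kappa\}\subseteq\mathrm{Pa}(k)\subseteq\{1,\dots,k-1\}$ for all $k$, then*
$$\mathcal D\Big(\pi\,\Big\|\,\prod_k\pi(x_k\mid x_{\mathrm{Pa}(k)})\Big)\le\varepsilon d .$$

*(b) With at most $C\log d$ samples and $Cd^2\log d$ arithmetic operations, Algorithm 1 returns a monotone triangular map $\hat S$ such that $\mathbb E\,\mathcal D(\pi\|\hat S^\sharp\eta)\le4\varepsilon d$. Each component has at most $s+1$ inputs.*

*Proof.* See Appendix A.6. ∎

## 5 Conclusions

Total positivity, with mild regularity, forces the KR map in a typical ordering to be approximately sparse up to a shared low-rank part. This gives approximation and statistical guarantees on $\mathbb R^d$ for a nonparametric class, with far fewer samples than variables. Three questions remain open.

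**Efficient learning in general.** We do not know whether bounded parent sets suffice in a random ordering without (4). A positive answer would give a polynomial-time counterpart of Theorem 9.

**Logarithmic sample size.** The dependence on $d$ in the size of $\Lambda_k$ comes from the factor $(\log m)^2$ in Proposition 6. Removing that factor would reduce Theorem 9 to $O(\log d)$ samples, as in the Gaussian case [20].

**Dependence on the accuracy.** Our constants are far too large for numerical use. The optimal dependence on $\varepsilon$ is unknown.

## Appendix A Deferred proofs

### A.1 Proof of Proposition 1

Let $p>0$ be a function on $\mathbb R$ with $\log p(x)+Lx^2/2$ convex. A supporting line at $x$ gives $c\in\mathbb R$ such that $p(x+t/\sqrt L)\ge p(x)\phi(c+t)/\phi(c)$ for all $t$. Integrating,
$$\sqrt L\int_{-\infty}^xp\ge p(x)\frac{\Phi(c)}{\phi(c)},\qquad\sqrt L\int_x^\infty p\ge p(x)\frac{\Phi(-c)}{\phi(c)}.\tag{5}$$
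Adding these gives $p(x)\le\sqrt L\phi(0)\int p$. This remains true if $p$ takes the value $+\infty$, since by convexity it then does so on a half-line.

(a) Condition (A2) passes to marginals by Hölder's inequality, and (A1) passes to marginals by the four functions theorem. Both clearly pass to conditionals. Applying the preceding bound one variable at a time shows that any marginal or conditional density of $j$ variables is at most $(\sqrt L\phi(0))^j$.

(b) By (A1), the ratio $\pi(x_k\mid x'_{<k})/\pi(x_k\mid x_{<k})$ is increasing in $x_k$ when $x_{<k}\le x'_{<k}$. This gives stochastic monotonicity, and by induction $T$ is increasing. Harris's inequality then gives the covariance statement.

For the derivative, let $p$ be a scalar conditional density and put $z=\Phi^{-1}(\int_{-\infty}^xp)$. The ratio $\Phi/\phi$ is increasing. Use the first inequality in (5) if $z\le c$, and the second otherwise. In both cases $p(x)\le\sqrt L\phi(z)$, so $\partial_kT_k=\phi(z)/p(x)\ge L^{-1/2}$.

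(c) The left side equals $\mathbb E\log[\pi(X_A\mid X_{A^c})/\eta(X_A)]$. Apply the density bound from (a) and $\mathbb EX_k^2\le1$. ∎

### A.2 Proof of Proposition 3

Write $F=\sum_\alpha\hat F_\alpha\psi_\alpha$. Let $\mathsf P_s$ be the Ornstein–Uhlenbeck semigroup, so that $F_s=\mathsf P_sF=\sum_\alpha e^{-s|\alpha|}\hat F_\alpha\psi_\alpha$. Mehler's formula and Gaussian integration by parts give
$$0\le\partial_jF_s\le\frac{\phi(0)}{\sqrt{e^{2s}-1}}\le\frac1{3\sqrt s},\qquad\int\partial_jF_s\,\mathrm d\eta=e^{-s}a_j .\tag{6}$$
Hence
$$-\frac{\mathrm d}{\mathrm ds}\|F_s\|_2^2=2\sum_j\|\partial_jF_s\|_2^2\le\frac{2A}{3\sqrt s}.$$
Integrating up to $t=1/D$ yields
$$\sum_{|\alpha|>D}\hat F_\alpha^2\le\frac{4A}{3(1-e^{-2})\sqrt D}\le\frac{2A}{\sqrt D}.$$

Nelson's hypercontractive inequality states that $\|\mathsf P_tg\|_2\le\|g\|_p$ for $p=1+e^{-2t}$. Note that $2/p=1+\tanh t\ge1+1/(2D)$ and $a_j\le1$. Using $\partial_jF_{2t}=e^{-t}\mathsf P_t\partial_jF_t$ and (6),
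$$\sum_{\alpha_j\ge1,\ |\alpha|\le D}\hat F_\alpha^2\le e^4\|\partial_jF_{2t}\|_2^2\le e^4\|\partial_jF_t\|_p^2\le e^4\sqrt D\,a_j^{1+1/(2D)}.$$
For $j\notin J$, the right side is at most $a_j/\sqrt D$. Summing over $j\notin J$ and adding the bound for high degrees proves the claim. ∎

### A.3 Proof of Proposition 5

*Choice of $r$.* For $i<k$, put
$$G_{k,i}(u)=\mathbb P(\tau(X_k)>u\mid\sigma,X_{\le i}),\qquad v(i)=\mathbb E\int_0^1G_{k,i}(u)^2\,\mathrm du .$$
By exchangeability, $v(i)$ does not depend on $k>i$. Since $G_{k,i}$ is a martingale in $i$, the function $v$ is nondecreasing with values in $[0,1]$. Hence some $r\in\{r_0,r_0K,\dots,r_0K^{K-1}\}$ satisfies $v(Kr)-v(r)\le1/K$. By orthogonality of martingale increments,
$$\mathbb E\|G_{k,k-1}-G_k^Y\|_1\le K^{-1/2}\qquad\text{for }r<k\le Kr.\tag{7}$$
We call these $w=(K-1)r$ positions the *window*.

*Inside the window.* Put
$$\Delta_k=\big|\tau(T_k^Y(Z_{>r}))-\tau(T_k^{Y'}(Z_{>r}))\big|,\qquad\omega=\mathbb E\|G_k^Y-G_k^{Y'}\|_1 .$$
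The number $\omega$ does not depend on $k>r$. Condition on $\sigma$, both seeds, and $Z_{r+1},\dots,Z_{k-1}$. The two terms of $\Delta_k$ then form the quantile coupling of their conditional laws, which attains the $W_1$ distance. Applying (7) to each of the two copies gives
$$\mathbb E\Delta_k\le\omega+2K^{-1/2}\qquad\text{for }r<k\le Kr.\tag{8}$$

*From the window to all positions.* Condition on $\sigma(1),\dots,\sigma(r)$. Let $\bar\pi$ be the marginal of the other $m=d-r$ variables. Let $\bar X$ be the vector $(T^Y\vee T^{Y'})(Z_{>r})$, returned to the original labels.

Given $\sigma$, Proposition 2 and convexity bound the divergence of the law of $\bar X$ from $\bar\pi$ by
$$2\,\mathbb E\,\mathcal D\big(\pi(\cdot\mid Y)\,\|\,\bar\pi\big)=2I(Y;X_{>r})\le2c_Lr .$$
Thus the joint law of $(\sigma,\bar X)$ has divergence at most $2c_Lr$ from the product of the law of $\sigma$ with $\bar\pi$.

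Define
$$H(\sigma,x)=\frac1m\sum_{k>r}\tau(x_{\sigma(k)})-\frac1w\sum_{r<k\le Kr}\tau(x_{\sigma(k)}).$$
For fixed $x$, Hoeffding's bound for sampling without replacement [9] gives $\mathbb E_\sigma e^{\lambda H}\le e^{\lambda^2/(8w)}$. The variational formula for KL divergence now yields
$$\mathbb EH(\sigma,\bar X)\le\inf_{\lambda>0}\Big(\frac{2c_Lr}\lambda+\frac\lambda{8w}\Big)=\sqrt{\frac{c_L}{K-1}}.$$

Finally, $|a-b|=2(a\vee b)-a-b$, and $\mathbb E\tau(X_k)$ does not depend on $k$. Hence the average of $\mathbb E\Delta_k$ over $k>r$ exceeds its average over the window by exactly $2\mathbb EH(\sigma,\bar X)$. By (8),
$$\frac1m\sum_{k>r}\mathbb E\Delta_k-\omega\le\frac2{\sqrt K}+2\sqrt{\frac{c_L}{K-1}}\le\frac{2+3\sqrt{c_L}}{\sqrt K}.\qquad∎$$

### A.4 Proof of Proposition 6

Let $\mu$ be the law of $B$, and put $\mu_k(b_{<k})=\mu(B_k=1\mid b_{<k})$. Let $U$ be uniform on $[0,1]^m$. A *sampler* is a sequence $q$ of measurable functions $q_k(U_{<k})\in[0,1]$. It outputs $B_k^q=\mathbf 1\{U_k\le q_k\}$.

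Write $h_b$ for binary entropy and $\mathrm{kl}$ for binary KL divergence. Define the cost of $q$ by
$$\mathcal C(q)=\mathbb E\Big[-\log\mu(B^q)-\sum_kh_b(q_k)\Big]=\sum_k\mathbb E\,\mathrm{kl}\big(q_k\,\|\,\mu_k(B^q_{<k})\big)\ge0.\tag{9}$$
The samplers $q\vee q'$ and $q\wedge q'$ output $B^q\vee B^{q'}$ and $B^q\wedge B^{q'}$. As in Proposition 2, the first expression in (9) and (A1) give
$$\mathcal C(q\vee q')+\mathcal C(q\wedge q')\le\mathcal C(q)+\mathcal C(q').\tag{10}$$

**Lemma 11.** *Let $q^1,\dots,q^n$ be samplers of total cost $\Gamma$, all driven by the same $U$. Put $w_k=(B_k^{q^1},\dots,B_k^{q^n})\in\{0,1\}^n$. The expected number of distinct words among $w_1,\dots,w_m$ is at most $2+n\sqrt{8n\Gamma m}$.*

*Proof.* Every nonconstant increasing $\varphi:\{0,1\}^n\to\{0,1\}$ is a maximum of minima of its variables. Applying the same formula to $q^1,\dots,q^n$ gives a sampler $q^\varphi$ with outputs $\varphi(w_k)$. The function $c(\varphi)=\mathcal C(q^\varphi)$ is nonnegative and submodular by (10). In particular, it is subadditive under both $\vee$ and $\wedge$.

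Let $\mathrm{Th}_l$ be the indicator that at least $l$ inputs equal one. One can sort by repeatedly replacing a pair with its maximum and minimum, which does not increase the total cost. Hence every nonconstant threshold function of any subset of the variables has cost at most $\Gamma$.

Fix $1\le l<n$, and let $\Omega$ be the set of words with exactly $l$ ones. For $E\subseteq\Omega$, put $\varphi_E=\mathrm{Th}_{l+1}\vee\mathbf 1_E$ and $g(E)=c(\varphi_E)$. Then $g$ is nonnegative and submodular, and $g(\emptyset),g(\Omega)\le\Gamma$. For $E_i=\{w\in\Omega:w(i)=1\}$, Berkowitz's identities [2] read
$$\varphi_{E_i}=\mathrm{Th}_{l+1}\vee(x_i\wedge\mathrm{Th}_l),\qquad\varphi_{E_i^c}=\mathrm{Th}_{l+1}\vee\mathrm{Th}_l\big((x_j)_{j\ne i}\big).$$
Thus $g(E_i)+g(E_i^c)\le5\Gamma$.

*A random subset of $\Omega$ has small cost.* This step is Razborov's argument [17]. Let $F_j$ be a uniformly random union of the atoms generated by $E_1,\dots,E_j$, and put $g_j=\mathbb Eg(F_j)$. If $F,F'$ are independent copies of $F_j$ and $E=E_{j+1}$, then $F_{j+1}$ has the law of
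$$(F\cap E)\cup(F'\cap E^c)=(F\cup E^c)\cap(F'\cup E).$$
Apply subadditivity to both expressions, take expectations, and then use submodularity:
$$2g_{j+1}\le\mathbb E\big[g(F\cap E)+g(F\cup E)+g(F\cap E^c)+g(F\cup E^c)\big]\le2g_j+5\Gamma .$$
Since $g_0\le\Gamma$, a uniformly random $F\subseteq\Omega$ satisfies $\mathbb Eg(F)=g_n\le4n\Gamma$.

*New words are costly.* Condition on $U_{<k}$, and sort the values $q_k^i$ as $q^{(1)}\ge\dots\ge q^{(n)}$. Put $\lambda_k=q^{(l)}-q^{(l+1)}$. If $\lambda_k>0$, then $w_k$ can take exactly one value $v_k\in\Omega$, and it does so with probability $\lambda_k$. Moreover,
$$q_k^{\varphi_F}=q^{(l+1)}+\lambda_k\mathbf 1\{v_k\in F\}.$$

Let $N_k$ indicate that $\lambda_k>0$ and $v_k\notin\{w_1,\dots,w_{k-1}\}$. If $N_k=1$, then $\mathbf 1\{v_k\in F\}$ is a fair bit independent of the earlier outputs $\varphi_F(w_j)$, $j<k$. The second expression in (9) and the inequality $\mathrm{kl}(a\|b)\ge2(a-b)^2$ give
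$$4n\Gamma\ge\mathbb Eg(F)\ge\tfrac12\sum_k\mathbb E[\lambda_k^2N_k].$$
The expected number of distinct words in $\Omega$ is $\sum_k\mathbb E[\lambda_kN_k]$. By Cauchy–Schwarz, it is at most $\sqrt{8n\Gamma m}$. Sum over $l$ and add the two constant words. ∎

We now prove Proposition 6. Let $q^y$ be the sampler that uses the successive conditional probabilities of the law of $B$ given $Y=y$. Its cost is the divergence of that law from $\mu$, so $\mathbb E\,\mathcal C(q^Y)=I(B;Y)$. For fixed $U$, regard $b_k(y)=B_k^{q^y}$ as a Boolean function of $y$.

Draw $n=\lceil12\delta^{-1}\log m\rceil$ independent copies of $Y$. Group the functions $b_k$ by their values on these copies, and let $\tilde b_k$ be the first function in the group of $b_k$. By Lemma 11 and Jensen's inequality, the expected number of groups is at most $2+3n^2\sqrt{mI(B;Y)}$.

Given $U$, two functions that disagree with probability greater than $\delta/4$ fall in the same group with probability at most $e^{-n\delta/4}\le m^{-3}$. A union bound gives
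$$\mathbb E|b_k(Y)-\tilde b_k(Y)|\le\delta/4+1/m\le\delta/2 .$$

Repeat this construction independently $M=\lceil\delta^{-2}\rceil$ times. Let $\beta_1,\dots,\beta_p$ be all the group representatives, and let $\hat\theta_k$ be the average of the $M$ functions $\tilde b_k$. Given $Y$, the $M$ values $b_k(Y)$ are independent with mean $\mathbb E[B_k\mid Y]$. The expected error of $\hat\theta_k$ is therefore at most $1/(2\sqrt M)+\delta/2\le\delta$. Finally, $\mathbb Ep\le M(2+3n^2\sqrt{mI(B;Y)})$, which is the stated bound. ∎

### A.5 Proof of Proposition 8

Let $X\sim\nu$ and $W=X+\sqrt tZ$, with $Z\sim\eta$ independent of $X$. Add the noise one coordinate at a time. By (A2) and Jensen's inequality,
$$h(W)\le\mathbb E[-\log\nu(W)]\le h(X)+tLm/2 .$$
Compare $(W,X)$ with $(W',W'+\sqrt tZ')$, where $W'\sim q*\gamma_t$ and $Z'\sim\eta$ are independent. Data processing and the chain rule give
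$$\mathcal D(\nu\|q*\gamma_{2t})\le\mathcal D(\nu*\gamma_t\|q*\gamma_t)+\mathbb E\,\mathcal D\big(\mathrm{law}(X\mid W)\,\|\,\mathcal N(W,tI)\big).$$
By joint convexity, the first term is at most $W_2^2(\nu,q)/(2t)$. The second equals $h(\sqrt tZ)-h(X\mid W)=h(W)-h(X)$. ∎

### A.6 Proof of Theorem 10

(a) Put $\chi_k=\sum_{j<k}\operatorname{Cov}(X_j,X_k)$. All covariances are nonnegative, so $\sum_k\chi_k\le\chi d$. Fix $\ell\in(0,1)$ and an integer $D\ge1$, and set $\kappa=\ell\kappa_D/\sqrt L$. For fixed $k$ and $u\in\mathbb R$, define
$$\rho_u(x)=\min\{1,(x-u)_+/\ell\},\qquad f(x_{<k})=\mathbb E[\rho_u(X_k)\mid x_{<k}].$$

Let $\tilde T$ be the KR map of $X_{<k}$ in an ordering that places $\mathrm{Pa}(k)$ first, with components indexed by variable. By Proposition 1(b), the functions $F=f\circ\tilde T$ and $\tilde T_j-z_j/\sqrt L$ are increasing. The function $x/\ell-\rho_u(x)$ is also increasing. Therefore
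$$\mathbb E[Z_jF]\le\sqrt L\operatorname{Cov}(F,\tilde T_j)=\sqrt L\operatorname{Cov}(\rho_u(X_k),X_j)\le\frac{\sqrt L}\ell\operatorname{Cov}(X_k,X_j).$$
Proposition 3 thus applies with $J=\mathrm{Pa}(k)$. A function of $Z_J$ is a function of $X_J$, so
$$\mathbb E\operatorname{Var}\big(f(X_{<k})\mid X_{\mathrm{Pa}(k)}\big)\le\frac{3\sqrt L\,\chi_k}{\ell\sqrt D}.\tag{11}$$

Let $\nu_k$ and $\nu_k'$ be the laws of $X_k$ given $X_{<k}$ and given $X_{\mathrm{Pa}(k)}$. The function $u\mapsto\nu_k(\rho_u)$ is the survival function of $\nu_k$ after subtracting an independent uniform variable on $[0,\ell]$. Hence
$$W_1(\nu_k,\nu_k')\le\ell+\int|\nu_k(\rho_u)-\nu_k'(\rho_u)|\,\mathrm du .$$
For $R\ge2$, use (11) on $|u|\le R$ and (A3) on $|u|>R$. This gives
$$\omega:=\frac1d\sum_k\mathbb EW_1(\nu_k,\nu_k')\le\ell+O(R^{-3})+2R\Big(\frac{3\sqrt L\,\chi}{\ell\sqrt D}\Big)^{1/2}.$$
Hölder's inequality for the quantile couplings, together with (A3), gives
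$$\frac1d\sum_k\mathbb EW_2^2(\nu_k,\nu_k')\le16^{1/3}\omega^{2/3}.$$

The divergence in (a) equals $\sum_k\mathbb E\,\mathcal D(\nu_k\|\nu_k')$. Among laws depending only on $X_{\mathrm{Pa}(k)}$, the law $\nu_k'$ minimizes the $k$-th term, so replacing it by $\nu_k'*\gamma_{2t}$ gives an upper bound. Apply Proposition 8 and optimize over $t$. The divergence is at most $2\sqrt L\,\omega^{1/3}d$. Choosing $\ell$ and $R$, and then $D$, makes this at most $\varepsilon d$.

(b) Let $\hat\nu_k$ be the estimated conditional law. Then
$$\mathcal D(\pi\|\hat S^\sharp\eta)=\sum_kI(X_k;X_{<k}\mid X_{\mathrm{Pa}(k)})+\sum_k\mathbb E_\pi\mathcal D(\nu_k'\|\hat\nu_k).\tag{12}$$
Each mutual information is at most $c_L$ by Proposition 1(c).

For independent samples $X,X'$, the statistic $(X_j-X_j')(X_k-X_k')/2$ is unbiased for the covariance and has second moment at most $4$. Median of means with $O(\log d)$ samples therefore estimates all covariances to within $\kappa/4$, except with probability at most $\varepsilon/c_L$.

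Outside that event, the candidate parent sets satisfy the hypothesis of (a), and their total size is at most $4\chi d/\kappa$. With $s=4\chi c_L/(\kappa\varepsilon)$, at most $\varepsilon d/c_L$ of them are emptied. The first sum in (12) thus has expectation at most $3\varepsilon d$.

For the second sum, put $A=\mathrm{Pa}(k)\cup\{k\}$, and let $\hat\mu_A$ be the empirical law of $X_A$ in the second sample. By the chain rule and Proposition 8, the $k$-th term is at most
$$\mathcal D(\pi_A\|\hat\mu_A*\gamma_{2t})\le\frac{W_2^2(\pi_A,\hat\mu_A)}{2t}+\frac{tL(s+1)}2 .$$
Take $t=\varepsilon/(L(s+1))$. In bounded dimension and under a fourth-moment bound, $\mathbb EW_2^2(\pi_A,\hat\mu_A)$ tends to zero uniformly as the sample size grows [5, Theorem 1]. A second sample of constant size therefore makes each term at most $\varepsilon$ in expectation. The running time is dominated by the covariance estimates. ∎
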